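\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\title{A Short Regret Analysis of\\ Distribution-free Contextual Dynamic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual dynamic pricing, a seller quotes a price to each arriving customer and learns only whether it was accepted. For linear valuations with an unknown noise distribution, Luo, Sun and Liu introduced the DIP policy and bounded its expected regret by $\tilde O(T^{2/3})$ plus an explicit multiple of its accumulated parameter estimation error. Their proof passes through a perturbed linear bandit and a self-normalized inequality for vector martingales. We prove the same theorem, for the same policy and with the same coefficient on the estimation error, by a short scalar argument. Its key step is that one observation raises an exponential potential of the standardized noise by at most a fixed amount in expectation. The proof needs no matrices, mixture distributions or stopping times, and it imports no bandit result or martingale inequality.
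\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who sees the features of a product and of a customer can adapt the price to both. A common model takes the customer's valuation to be $x^\top\theta_0+z$, where $x$ is the feature vector and $z$ is a noise variable with distribution function $F$. When neither $\theta_0$ nor $F$ is known, both must be learned from purchase decisions while revenue is being earned.

\citet{LSL} designed the DIstribution-free Pricing (DIP) policy for this problem. It re-estimates $\theta_0$ at the start of each episode. It then treats a grid of increments over the estimated valuation as the arms of a bandit, and chooses among them by upper confidence bounds (UCB). Their main theorem bounds the regret by $\tilde O(T^{2/3})$ plus a term linear in the estimation errors. The proof uses nine lemmas and two propositions. It recasts an episode as a perturbed linear bandit, identifies DIP with a modified linear UCB algorithm, and places a sequence of shadow parameters in confidence ellipsoids.

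In this paper we analyze the policy directly. The obstacle to a textbook UCB argument is that DIP weights each observation by the square of its price. These weights depend on the past and may be arbitrarily small, so the noise must be compared with a random total weight rather than with a number of observations. We handle this by following the noise \emph{after} standardization. A new observation multiplies the standardized noise of the chosen arm by some $\rho<1$ and adds a centered term whose squared range is at most $2(1-\rho)$. In an exponential moment, the two effects form a convex combination with weights $\rho$ and $1-\rho$, and the random normalization drops out. The rest of the episode analysis is one chain of inequalities and one telescoping product.

\subsection{Related Work}

\textbf{Dynamic pricing.} Running a bandit algorithm on a price grid goes back to \citet{KL}. The closest work is \citet{LSL}, whose proof is the only one we know for the DIP bound; \citet{ExUCB} reuse its framework. We keep three ideas from that proof: the grid approximation, the summation over episodes, and the fact that averaging perturbed purchase probabilities does not enlarge the perturbation. Later papers obtain $\tilde O(T^{2/3})$ regret with no estimation term, using price elimination \citep{Tullii}, layered data partitioning \citep{GYZ}, or marked-down prices \citep{XW}. Higher smoothness is treated by \citet{GZMZ}. Scalar confidence intervals for individual increments already appear in the first three of these papers. All four study different policies, and their theorems do not give a bound for DIP.

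\noindent\textbf{Bandit algorithms.} Our use of optimism is the usual one \citep{ACF}. Our telescoping product is the diagonal case of the elliptical potential argument \citep{APS,LS}.

\noindent\textbf{Self-normalized concentration.} Tail bounds of the kind in Lemma~\ref{lem:drift} are well known, and are commonly proved by mixing exponential supermartingales \citep{dlPKL,APS}. We do not claim a new type of inequality. Our derivation adapts the convexity device used for exponential weights with a decreasing learning rate \citep[Section~2.3]{CBL}, and it resembles the exponential drift method of \citet{Hajek}.

\subsection{Notation and Paper Organization}

We write $[d]=\{1,\dots,d\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The price cap $p_{\max}$ is abbreviated to $P$. Logarithms are natural, and $\tilde O$ hides logarithmic factors. Statement numbers for \citet{LSL} refer to the arXiv version.

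Section~\ref{sec:method} describes the model and the policy. Section~\ref{sec:theory} states the theorem and its two supporting results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains the complete proofs.

\section{Methodology}\label{sec:method}

The model and the policy in this section are those of \citet{LSL}.

\subsection{Problem Setting}

In round $t\in[T]$ the seller sees $x_t\in\mathcal X\subseteq\{x\in\mathbb R^{d_0}:\|x\|_\infty\le1\}$, posts $p_t\in(0,P)$, and observes $y_t=1\{x_t^\top\theta_0+z_t\ge p_t\}$. Let $\G_t$ be the $\sigma$-field of everything that precedes $y_t$, including $x_t$ and $p_t$. The noise $z_t$ is independent of $\G_t$ and has a continuous distribution function $F$, so
\[
\Prob(y_t=1\mid\G_t)=1-F(p_t-x_t^\top\theta_0).
\]
The covariates may depend on the past in any way. The expected revenue $f_x(p)=p\,(1-F(p-x^\top\theta_0))$ is maximized at a price $p^*(x)\in(0,P)$. The regret is
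\[
R_T=\sum_{t=1}^T r_t,\qquad r_t=f_{x_t}(p^*(x_t))-f_{x_t}(p_t)\in[0,P].
\]

\subsection{DIP Algorithm}

Besides $P$, the inputs are positive integers $\ell_1,\ell_2,C$, a ridge parameter $\lambda>0$, and a bound $W\ge\|\theta_0\|_1$.

\subsubsection{Outer Algorithm}

Episode $1$ consists of $\ell_1$ rounds with random prices. Episode $k\ge2$ is scheduled to last $N_k=2^{k-2}\ell_2$ rounds. The last episode, numbered $n$, is cut off at time $T$. In episode $k\ge2$, Inner Algorithm A first computes $\hat\theta_{k-1}$. Inner Algorithm B is then started afresh with
\[
\hat\theta=\hat\theta_{k-1},\qquad N=N_k,\qquad d=C\lceil N^{1/6}\rceil .
\]

\subsubsection{Inner Algorithm A}

A logistic regression of $y_t$ on $(1,x_t,p_t)$ is fitted to episode $k-1$. The coefficient vector of $x_t$ is divided by minus the coefficient of $p_t$ and projected onto $\{\theta:\|\theta\|_1\le W\}$. We use only that the result $\hat\theta_{k-1}$ lies in this ball and is fixed before episode $k$ begins.

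\subsubsection{Inner Algorithm B}

Number the rounds of the episode $t=1,\dots,T_0$, where $T_0\le N$. For each arm $j\in[d]$ put
\[
h=\frac{P+2\|\hat\theta\|_1}{d},\qquad m_j=-\|\hat\theta\|_1+\Big(j-\frac12\Big)h,\qquad p_{t,j}=m_j+x_t^\top\hat\theta .
\]
The available arms are $\mathcal B_t=\{j:0<p_{t,j}<P\}$. With $j_s$ the arm used in round $s$, define
\begin{equation}\label{eq:index}
V_{t,j}=\lambda+\sum_{s<t:\,j_s=j}p_s^2,\qquad
\hat\xi_{t,j}=\frac1{V_{t,j}}\sum_{s<t:\,j_s=j}p_s^2y_s,\qquad
U_{t,j}=\hat\xi_{t,j}+\sqrt{\frac{\beta_t}{V_{t,j}}}.
\end{equation}
The algorithm posts $p_t=p_{t,j_t}$, where
\begin{equation}\label{eq:rule}
j_t\in\arg\max_{j\in\mathcal B_t}\,p_{t,j}U_{t,j}.
\end{equation}
DIP takes $\beta_t=\beta_t^*$, with
\begin{equation}\label{eq:beta}
\sqrt{\beta_t^*}=P\vee\left(\sqrt{\lambda d}+P\sqrt{2\log N+d\log\Big(1+\frac{(t-1)P^2}{d\lambda}\Big)}\right).
\end{equation}

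\begin{remark}\label{rem:conventions}
Formula \eqref{eq:index} gives an unused arm a finite index, whereas the analysis of \citet{LSL} gives unused available arms priority. We cover both readings by requiring \eqref{eq:rule} only when $j_t$ has already been used in the episode. Also, $\mathcal B_t$ can be empty if $h\ge P$. In that case any price in $(0,P)$ may be posted.
\end{remark}

\section{Theory}\label{sec:theory}

We work under the two assumptions of \citet{LSL}.

\begin{assumption}\label{ass:lip}
$|F(u)-F(v)|\le L|u-v|$ for all $u,v\in\mathbb R$.
\end{assumption}

\begin{assumption}\label{ass:quad}
For some constant $K$, $f_x(p^*(x))-f_x(p)\le K(p^*(x)-p)^2$ for all $x\in\mathcal X$ and $p\in[0,P]$.
\end{assumption}

The following is their Theorem 1, with the logarithmic factor written out.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:lip} and \ref{ass:quad} hold. There is a constant $M$, depending only on $P,W,K,\lambda,C,\ell_1,\ell_2$, such that for every $T\ge1$ the regret of DIP satisfies
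\[
\E R_T\le M\,T^{2/3}\log(2T)+4PL\sum_{k=2}^n2^{k-2}\ell_2\,\E\|\hat\theta_{k-1}-\theta_0\|_1 .
\]
\end{theorem}

The next two subsections concern a single run of Inner Algorithm B. Probabilities and expectations for that run are conditional on the history before it, so $\hat\theta$ is fixed.

\subsection{A Drift Bound for the Standardized Noise}

Define the purchase probability and the standardized noise of arm $j$ in round $t$ by
\[
\xi_{t,j}=1-F\big(m_j+x_t^\top(\hat\theta-\theta_0)\big),\qquad
D_{t,j}=\frac{1}{P\sqrt{V_{t,j}}}\sum_{s<t:\,j_s=j}p_s^2\,(y_s-\xi_{s,j}).
\]
Thus $f_{x_t}(p_{t,j})=p_{t,j}\xi_{t,j}$, and given $\G_t$ the response $y_t$ is Bernoulli with mean $\xi_{t,j_t}$.

\begin{lemma}\label{lem:drift}
For any $\G_t$-measurable choices $j_t\in\mathcal B_t$, any $b\ge0$ and any $t\le T_0$,
\[
\Prob\Big(\max_{j\in[d]}|D_{t,j}|>b\Big)\le2(d+t)e^{-b^2}.
\]
\end{lemma}

The proof shows that each of the two potentials $\sum_j e^{\pm2bD_{t,j}}$ gains at most $e^{b^2}$ per round in expectation. We use the lemma with $b^2=2\log N$, a term already present in \eqref{eq:beta}.

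\subsection{Proof Outline for Theorem \ref{thm:main}}

The theorem follows by adding the next bound over the episodes.

\begin{proposition}\label{prop:episode}
Let Assumptions \ref{ass:lip} and \ref{ass:quad} hold. Suppose that Inner Algorithm B uses numbers $\beta_t\le\bar\beta$ with $\sqrt{\beta_t}\ge P\vee(\sqrt\lambda+P\sqrt{2\log N})$. Then for every $T_0\le N$,
\[
\E R_{T_0}\le 2\sqrt{2dN\bar\beta\log\Big(1+\frac{NP^2}{\lambda}\Big)}+K(P+2W)^2\frac{N}{d^2}+5Pd+4PLN\|\hat\theta-\theta_0\|_1 .
\]
\end{proposition}

\noindent\textbf{Continuous-Part Regret}: Some available price lies within $h$ of the optimum, so the grid costs at most $Kh^2$ per round.

\noindent\textbf{Discrete-Part Regret}: By Lemma \ref{lem:drift}, the bonus in \eqref{eq:index} covers the noise and the ridge shrinkage in all but $O(d)$ rounds on average. Each arm retains a bias of at most $2L\|\hat\theta-\theta_0\|_1$. This bias is paid once for the comparison arm and once for the chosen arm, which gives the coefficient $4PL$.

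\noindent\textbf{Combination}: A large bonus for the chosen arm forces a large relative increase in its weight $V_{t,j}$. These increases telescope and give the first term of the bound.

\begin{remark}\label{rem:retune}
The lower bound on $\beta_t$ in Proposition \ref{prop:episode} does not involve $d$. If one takes $\beta_t$ equal to its smallest allowed value and $d=\lceil N^{1/5}\rceil$, the first three terms are $O(N^{3/5}\log(2N))$. Theorem \ref{thm:main} therefore holds for this retuned policy with $T^{3/5}$ in place of $T^{2/3}$. \citet{GYZ} reach the exponent $3/5$ in related settings through layered data partitioning.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The regret bound for DIP follows from a one-step drift inequality and a direct comparison of indices, with no passage through linear bandits. As in the original theorem, the errors $\E\|\hat\theta_k-\theta_0\|_1$ remain in the bound. Their rate of decay under adaptively chosen prices is a separate question, which we have not addressed.

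\appendix
\section{Technical Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
A Bernoulli variable $y$ with mean $\xi$ satisfies the bound of \citet{Hoeffding},
\begin{equation}\label{eq:hoeffding}
\E e^{u(y-\xi)}\le e^{u^2/8}\qquad(u\in\mathbb R).
\end{equation}
Indeed, the logarithm of the left side and its derivative vanish at $u=0$. Its second derivative is $q(1-q)\le1/4$, where $q=\xi e^u/(1-\xi+\xi e^u)$.

In round $t$ only the standardized noise of arm $j=j_t$ changes, and
\[
D_{t+1,j}=\rho D_{t,j}+a\,(y_t-\xi_{t,j}),\qquad
\rho=\sqrt{\frac{V_{t,j}}{V_{t+1,j}}}\in(0,1),\qquad
a=\frac{p_t^2}{P\sqrt{V_{t+1,j}}}.
\]
Both $\rho$ and $a$ are $\G_t$-measurable. Since $p_t\le P$,
\[
a^2\le \frac{p_t^2}{V_{t+1,j}}=1-\rho^2\le2(1-\rho).
\]
For $c\in\{2b,-2b\}$, inequality \eqref{eq:hoeffding} therefore gives
\[
\E\big[e^{cD_{t+1,j}}\mid\G_t\big]\le\exp\big(\rho\,cD_{t,j}+(1-\rho)\,b^2\big)\le e^{cD_{t,j}}+e^{b^2},
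\]
because a convex combination of two numbers is at most the larger one. All the $D_{1,i}$ are zero, so
\[
\E\sum_{i=1}^d e^{cD_{t,i}}\le d+(t-1)e^{b^2}\le(d+t)e^{b^2}.
\]
If $\max_i|D_{t,i}|>b$, then this sum is at least $e^{2b^2}$ for one of the two values of $c$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:episode}]
Put $\varepsilon=L\|\hat\theta-\theta_0\|_1$ and $b=\sqrt{2\log N}$, and note that $h\le(P+2W)/d$.

\smallskip
\noindent\emph{Continuous part.} If $h\ge P$, Assumption \ref{ass:quad} gives $r_t\le Kh^2$ whatever price is posted, and the proposition follows. So let $h<P$. Since $|x_t^\top\hat\theta|\le\|\hat\theta\|_1$, every point of $[0,P]$ is within $h/2$ of some $p_{t,j}$. The available prices therefore cut $[0,P]$ into pieces of length at most $h$, and there is at least one cut because $h<P$. Hence some $i_t\in\mathcal B_t$ has $|p_{t,i_t}-p^*(x_t)|\le h$. By Assumption \ref{ass:quad},
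\begin{equation}\label{eq:grid}
r_t\le Kh^2+p_{t,i_t}\xi_{t,i_t}-p_t\xi_{t,j_t}.
\end{equation}

\noindent\emph{Discrete part.} Call round $t$ \emph{exceptional} if $j_t$ is used for the first time or if $\max_j|D_{t,j}|>b$. By Lemma \ref{lem:drift}, the expected number of exceptional rounds is at most
\[
d+N\cdot2(d+N)N^{-2}\le5d,
\]
so they contribute at most $5Pd$ to the expected regret.

Let $t$ be any other round. For every arm $j$, the definitions give
\[
\hat\xi_{t,j}-\xi_{t,j}
=\frac{PD_{t,j}}{\sqrt{V_{t,j}}}-\frac{\lambda\xi_{t,j}}{V_{t,j}}
+\frac1{V_{t,j}}\sum_{s<t:\,j_s=j}p_s^2\,(\xi_{s,j}-\xi_{t,j}).
\]
Since $\lambda\le V_{t,j}$, the first two terms together have absolute value at most $(Pb+\sqrt\lambda)/\sqrt{V_{t,j}}\le\sqrt{\beta_t/V_{t,j}}$. The third has absolute value at most $2\varepsilon$, because Assumption \ref{ass:lip} gives $|\xi_{s,j}-\xi_{t,j}|\le L|(x_s-x_t)^\top(\hat\theta-\theta_0)|\le2\varepsilon$. Hence
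\[
-2\varepsilon\le U_{t,j}-\xi_{t,j}\le2\varepsilon+2\sqrt{\bar\beta/V_{t,j}} .
\]
With $w_t=p_t/\sqrt{V_{t,j_t}}$, the selection rule \eqref{eq:rule} now yields
\[
p_{t,i_t}\xi_{t,i_t}\le p_{t,i_t}U_{t,i_t}+2P\varepsilon
\le p_tU_{t,j_t}+2P\varepsilon
\le p_t\xi_{t,j_t}+4P\varepsilon+2\sqrt{\bar\beta}\,w_t .
\]
Insert this in \eqref{eq:grid}. Since also $r_t\le P\le\sqrt{\bar\beta}$, we obtain
\begin{equation}\label{eq:round}
r_t\le Kh^2+4P\varepsilon+2\sqrt{\bar\beta}\,(1\wedge w_t).
\end{equation}

\noindent\emph{Combination.} In every round, exceptional or not, $1+w_t^2=V_{t+1,j_t}/V_{t,j_t}$. Therefore
\[
\prod_{t=1}^{T_0}(1+w_t^2)=\prod_{j=1}^d\frac{V_{T_0+1,j}}{\lambda}\le\Big(1+\frac{NP^2}{\lambda}\Big)^d .
\]
The inequality $(1\wedge w)^2\le2\log(1+w^2)$ and Cauchy--Schwarz give
\[
\sum_{t=1}^{T_0}(1\wedge w_t)\le\sqrt{2dN\log(1+NP^2/\lambda)} .
\]
Summing \eqref{eq:round} over the non-exceptional rounds and adding $5Pd$ proves the proposition.
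\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Episode $1$ costs at most $P\ell_1$. In episode $k\ge2$, the numbers \eqref{eq:beta} satisfy the hypothesis of Proposition \ref{prop:episode} with $N=N_k$ and $\bar\beta=\beta_N^*=O(d\log(2N))$. Since $d=C\lceil N^{1/6}\rceil$, the first three terms of that bound total
\[
O\big(d\sqrt N\log(2N)+N/d^2+d\big)=O\big(N^{2/3}\log(2N)\big),
\]
with a constant depending only on $P,W,K,\lambda,C$. Averaging over the earlier history and adding the episodes gives
\[
\E R_T\le P\ell_1+\sum_{k=2}^nO\big(N_k^{2/3}\log(2N_k)\big)+4PL\sum_{k=2}^nN_k\,\E\|\hat\theta_{k-1}-\theta_0\|_1 .
\]
If $n=1$, both sums are empty. Otherwise the $N_k$ double and $N_n=\ell_2+\sum_{k=2}^{n-1}N_k\le\ell_2+T$, so the first sum is $O(T^{2/3}\log(2T))$.
\end{proof}

\end{document}
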